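# A FOURTH-ROOT LAW FOR CENTERED NOISE IN CUMULATIVE DECISION SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding centered noise to a loss improves no convex comparison criterion, yet at a fixed sample size it can lower the decision risk of empirical minimization by an arbitrary factor. We ask how much of this advantage remains when risk is summed over all sample sizes. For a bank of $M$ candidates with a unique optimum, the largest possible factor has order $M^{1/4}$, apart from an additive logarithmic term that is also necessary. The upper bound covers all integrable noise. It rests on a multivariate inequality of Spitzer type, which bounds cumulative training optimism by $CM^{1/4}$ times cumulative risk under first moments alone. The lower bound is attained by noise that passes the empirical lead along a relay of nearly optimal candidates. When the noise is bounded, the factor falls to one, because cumulative risk is then convex in the correction up to lower-order terms. As a consequence, a linear program learns a correction with nearly optimal cumulative risk in a bounded affine family.

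## 1 INTRODUCTION

Empirical minimization over a fixed candidate bank depends on more than the population values of its loss. Anonymous (2026) use this freedom to improve decisions by adding mean-zero corrections. They also identify an obstacle to choosing such corrections by convex optimization. Independent centered noise cannot decrease the expectation of a convex function of the empirical comparisons, but their Theorem 3 shows that it can divide one-observation risk by an arbitrarily large factor.

That obstruction concerns a single horizon. Noise that usually favors the best candidate, and compensates with a rare large penalty, can postpone errors beyond any prescribed sample size. A loss that remains in use as data accumulate must eventually face those penalties. *Does centered noise remove decision risk, or only move it to other horizons?* We measure the learning curve by its sum, the cumulative decision risk, and determine how far noise can reduce it.

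The answer depends on the size of the noise. Bounded noise leaves cumulative risk essentially undiminished. More generally, the cumulative risk of a bounded loss agrees to first order with a convex comparison criterion, so convex design is nearly optimal for this objective. Large noise can remove most of the risk, but only when the bank is large. The extremal factor is $\Theta(M^{1/4})$. The noise attaining it leaves the optimal candidate untouched and perturbs only candidates that the original learner would never select.

**Relation to prior theory.** Noise is known to improve suboptimal detectors at a fixed sample size (Chen et al., 2007). Lam & Wang (2026) study first-order gains from side information in data-driven optimization. Cumulative risk is the pseudo-regret of follow-the-leader, whose finiteness for bounded stochastic losses is known (Huang et al., 2017). Our Lemma 1 uses the be-the-leader argument (Kalai & Vempala, 2005). Our convex criterion sums the optimism bias of sample-average optimization (Mak et al., 1999). For two candidates, it is the expected all-time maximum of a random walk by the formula of Spitzer (1956). Approximate equality of true and empirical excess risks underlies the slope heuristic in least-squares model selection (Arlot & Massart, 2009). For bounded losses we derive a cumulative version from the Gaussian approximation theorem of Chernozhukov et al. (2026) and He & Cheng (2026). The fourth-root inequality requires a different argument: it assumes no variance, and its two sides have the same order in the Gaussian regime.

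## 2 Task model and cumulative risk

We use the task model of Anonymous (2026). A task has $M\ge2$ candidates with random welfares in $[0,1]$, and $B_i$ is the gap between the best mean welfare and that of candidate $i$. We assume a unique optimum $\star$ and put $\Delta=\min_{i\ne\star}B_i>0$.

One observation produces a loss vector $Z\in\mathbb R^M$. Call $Z$ *aligned* if it is integrable and $\mathbb E(Z_i-Z_\star)=B_i$ for every $i$. Direct loss, which is negative welfare, is aligned, as are all its population-preserving corrections. Say that $Z$ has *range at most $b$* if $\max_iZ_i-\min_iZ_i\le b$ almost surely. Direct loss has range at most one.

Let $X=Z_\star\mathbf 1-Z$, so that $X_\star=0$ and $\mathbb EX=-B$. Let $U_m$ be the sum of the first $m$ of a sequence of independent copies of $X$. The *lead* is $Y_m=\max_iU_{m,i}\ge0$. Empirical minimization selects the *leader* $I_m$, the smallest index attaining this maximum. With $R_m=\mathbb EB_{I_m}$ and $F_m=\mathbb EY_m$, define

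$$\mathsf R(Z)=\sum_{m\ge1}R_m,\qquad \Psi(Z)=\sum_{m\ge1}\frac{F_m}{m}.\tag{1}$$

These are the *cumulative risk* and the *cumulative optimism*. The term $F_m/m$ is the expected amount by which the selected candidate beats the optimum in average training loss.

*Centered noise* for $Z$ is an integrable vector $\zeta$ with $\mathbb E[\zeta\mid Z]=0$, drawn afresh with each observation. The criterion $\Psi$ is convex in $Z$, and conditional Jensen gives

$$\Psi(Z)\le\Psi(Z+\zeta).\tag{2}$$

The letters $c,C$ denote positive universal constants that may change between occurrences. Remainders are measured by

$$\Lambda_b=b\,\log M\,\log(eb/\Delta).$$

For comparison, two candidates with comparison variance $\sigma^2$ and a small gap have cumulative risk about $\sigma^2/(2\Delta)$ (Section 4).

**The role of the assumptions.** Add $2(\chi/p-1)$ to the direct loss of an optimal candidate, where $\chi$ is an independent Bernoulli($p$) variable. That candidate is selected until the first draw with $\chi=1$, so $R_m\le mp$. Thus noise can make risk arbitrarily small on any fixed finite set of horizons. If a second optimum is left unperturbed, Hoeffding's inequality also bounds $R_m$ by a summable sequence independent of $p$. Cumulative risk then vanishes as $p\downarrow0$. A limit on the value of noise therefore requires both the whole learning curve and a unique optimum.

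## 3 The value of centered noise

**Theorem 1 (Fourth-root law).**

*(i) If $Z$ is aligned with range at most $b$, then every centered noise $\zeta$ satisfies*

$$\mathsf R(Z)\le CM^{1/4}\,\mathsf R(Z+\zeta)+C\Lambda_b.\tag{3}$$

*(ii) For every $M\ge2$ and $A>0$, there are a task with $M$ candidates and direct loss $Z$, and a finitely supported centered noise $\zeta$ independent of $Z$, such that*

$$\mathsf R(Z)\ge cM^{1/4}\,\mathsf R(Z+\zeta),\qquad \mathsf R(Z)\ge A\Lambda_1.$$

The remainder in (3) does not depend on the noise. The last inequality in (ii) shows that enlarging its constant cannot improve the factor $M^{1/4}$. The main ingredient is the following bound, which holds without any tail condition.

**Theorem 2 (Optimism under first moments).** *Every aligned loss satisfies*

$$\Psi(Z)\le CM^{1/4}\,\mathsf R(Z),\tag{4}$$

*and the order $M^{1/4}$ is optimal. If the positive gaps lie in $J$ dyadic intervals, (4) also holds with $J\log M$ in place of $M^{1/4}$.*

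Theorem 3 below gives $\mathsf R(Z)\le2\Psi(Z)+C\Lambda_b$ for the bounded loss. Combining this with (2), and applying (4) to $Z+\zeta$, proves Theorem 1(i).

**Proof sketch and interpretation.** The expected lead eventually returns to zero, and each unit of decrease costs at least one unit of risk. Optimism can therefore greatly exceed risk only if the lead stays near one level $h$ for many doublings of the sample size. Suppose this happens for $K$ doublings, with a leader of gap about $\kappa h/m$ at time $m$. Optimism is about $Kh$, while these selections cost about $K\kappa h$.

Each doubling has roughly $M/K$ candidates with suitable gaps. Such a candidate retains a lucky block of observations for about $1/\kappa$ block lengths. By a birthday calculation, some candidate is lucky twice with probability about $K/(M\kappa^2)$ per doubling. This raises the lead, and the excess must be paid back. The total cost is heuristically

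$$h\left(1+K\kappa+\frac{K^2}{M\kappa^2}\right).$$

It can remain of order $h$ precisely when $K\lesssim M^{1/4}$. Appendix A proves the upper bound for arbitrary joint laws.

**The relay construction.** Appendix C realizes the extremal case with $K$ groups, whose gaps halve from one group to the next. Under direct loss, each group contributes risk of order $h$. Each group also contains $K^3$ deterministic decoys, to which the noise gives rare bonuses of size $h$. A decoy with a bonus hides the fluctuations of the costlier candidates. Before it accumulates much regret, a decoy with a smaller gap takes over. The lead is paid back once instead of $K$ times.

**Proposition 1 (Necessity of the remainder).** *For all integers $K\ge1$ and $n\ge2$, there is a task with $M=Kn+1$ and $\Delta=4^{-K}$ whose direct loss satisfies*

$$\mathsf R(Z)\ge cK\log n,\qquad \Psi(Z)=0,\qquad \inf_\zeta\mathsf R(Z+\zeta)=0.$$

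*The infimum is over independent centered noise with $\|\zeta\|_\infty\le1$.*

For $n\ge K$, the quantity $K\log n$ has the order of $\Lambda_1$. The unbounded ratio of Anonymous (2026) thus survives summation over horizons, but only within the logarithmic remainder.

## 4 Cumulative risk of bounded losses

Let $G$ be a centered Gaussian vector with the covariance of $X$, and define

$$\Gamma(Z)=\int_0^\infty\mathbb E\max_i\left(t^{-1/2}G_i-B_i\right)dt.\tag{5}$$

For fixed gaps, $\Gamma$ is convex, even, and homogeneous of degree two in $Z-\mathbb EZ$. Its square root is therefore a seminorm. For two candidates with comparison variance $\sigma^2$, integration gives $\Gamma=\sigma^2/(2\Delta)$.

**Theorem 3 (Near-convexity).** *Every aligned loss with range at most $b$ satisfies*

$$|\Psi(Z)-\Gamma(Z)|\le C\Lambda_b,\qquad \left|\sqrt{\mathsf R(Z)}-\sqrt{\Gamma(Z)}\right|\le C\sqrt{\Lambda_b}.\tag{6}$$

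*In particular, if $\zeta$ is centered noise and $Z+\zeta$ also has range at most $b$, then*

$$\sqrt{\mathsf R(Z)}\le\sqrt{\mathsf R(Z+\zeta)}+C\sqrt{\Lambda_b}.\tag{7}$$

**Proof sketch and interpretation.** Multiply all gaps by $\theta$ while keeping the centered loss fixed. Cumulative optimism is convex in $\theta$, and $-\mathsf R$ is a subgradient at $\theta=1$. Its Gaussian analogue is exactly $\Gamma/\theta$. An approximation of the values therefore gives an approximation of the slope. Appendix B contains the proof.

The covariance may be singular, and the observation law may have atoms. Tail information can be decisive at one observation (Anonymous, 2026, Proposition 10), but it changes $\sqrt{\mathsf R}$ by at most $C\sqrt{\Lambda_b}$. By Proposition 1, the remainder in (7) has the right order.

## 5 Learning corrections by linear programming

Let tasks be i.i.d., each with at most $M$ candidates, a unique optimum, and positive gaps at least $\Delta$. Compute $\Lambda_b$ from these uniform bounds. Consider a shared loss that is affine in a parameter $\vartheta$ ranging over a polytope $\mathcal T\subset\mathbb R^d$. Assume that its loss vector $Z_\tau(\vartheta)$ is aligned and has range at most $b$ for every task $\tau$ and every $\vartheta\in\mathcal T$. Write $\mathcal R(\vartheta)=\mathbb E_\tau\mathsf R(Z_\tau(\vartheta))$.

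Each of $N$ source tasks supplies the index of its optimum and

$$T=\left\lceil8(b/\Delta)^2\log(Mb/\Delta)\right\rceil$$

observations. Let $Y_m^{(k)}(\vartheta)$ be the lead after the first $m$ observations of task $k$, and choose measurably

$$\widehat\vartheta\in\arg\min_{\vartheta\in\mathcal T}\ \frac1N\sum_{k=1}^N\sum_{m=1}^T\frac{Y_m^{(k)}(\vartheta)}m.\tag{8}$$

Each lead is a maximum of at most $M$ affine functions. Hence (8) is a linear program with $d+NT$ variables and at most $NTM$ constraints besides those defining $\mathcal T$.

**Theorem 4 (Convex learning of cumulative risk).** *Let $0<\delta<1$. With probability at least $1-\delta$, for every $0<\varepsilon\le1$,*

$$\mathcal R(\widehat\vartheta)\le(1+\varepsilon)\inf_{\vartheta\in\mathcal T}\mathcal R(\vartheta)+\frac{C\Lambda_b}{\varepsilon}+\frac{Cb^2}{\Delta}\log\frac{Mb}{\Delta}\,\sqrt{\frac{d+\log(2/\delta)}{N}}.\tag{9}$$

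The optimal indices can be estimated. By Hoeffding's inequality, $\lceil2\Delta^{-2}\log(NM/\delta)\rceil$ welfare evaluations per task identify all of them with probability at least $1-\delta$.

Anonymous (2026) leave open efficient risk-consistent optimization for nonseparable families. Theorem 4 provides it for cumulative risk, up to the displayed factor and remainder. Their combinatorial fitting rule addresses a different objective, risk at one horizon, and needs neither bounded corrections nor a lower bound on the gaps.

## 6 Conclusion

Over a whole learning curve, the value of centered noise is limited by bank size. Up to a logarithmic remainder, arbitrary noise reduces risk by at most a factor of order $M^{1/4}$, and a relay attains this order. Bounded noise gives no first-order gain, and convex design is nearly optimal among bounded corrections. The constants have not been optimized, and our constant in (4) is large. The relay uses large bonuses and many gap scales, and Theorems 2 and 3 show that a polynomial gain beyond the remainder needs both.

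## A OPTIMISM UNDER FIRST MOMENTS

We may assume $\mathsf R<\infty$. Let $\mathscr F_m$ be generated by the first $m$ observations, and put

$$d_m=\mathbb E[Y_{m+1}-Y_m\mid\mathscr F_m],\qquad e_m=R_m+\mathbb E|d_m|.$$

### A.1 Risk controls the variation of the lead

**Lemma 1.** *We have $F_m\to0$ and $\sum_{m\ge1}e_m\le3\mathsf R$.*

*Proof.* Fix $i\ne\star$. Since $U_{m,i}>0$ implies $I_m\ne\star$, we have $\sum_m\mathbb P(U_{m,i}>0)\le\mathsf R/\Delta<\infty$. Let $\nu$ be the first $m\ge n$ with $U_{m,i}\le0$. Wald's identity gives

$$\mathbb EU_{n,i}^+\le\mathbb E(U_{n,i}-U_{\nu,i})=B_i\,\mathbb E(\nu-n)\le B_i\sum_{m\ge n}\mathbb P(U_{m,i}>0).$$

Therefore $F_n\le\sum_i\mathbb EU_{n,i}^+\to0$.

Next, $Y_{m+1}\ge U_{m+1,I_m}$ implies $d_m\ge-B_{I_m}$. Thus

$$\mathbb E|d_m|=\mathbb Ed_m+2\,\mathbb Ed_m^-\le F_{m+1}-F_m+2R_m.$$

Summing over $m$ proves the second claim. □

### A.2 The length of a plateau

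**Lemma 2.** *Let $\eta=10^{-5}$. Suppose that integers $1\le a\le z$ satisfy $F_a>0$ and $\sum_{a\le m<z}e_m\le\eta F_a$. Then*

$$\log(z/a)\le C\min\{M^{1/4},\,J\log M\}.$$

*Proof.* Rescale $X$, and with it the gaps, so that $F_a=1$. For $a\le s\le t\le z$, the hypothesis gives

$$|F_s-1|\le\eta,\qquad \mathbb E\big|\mathbb E[Y_t\mid\mathscr F_s]-Y_s\big|\le\eta.\tag{10}$$

We may assume $z\ge2a/\eta^2$. Let $u$ be the largest power of two not exceeding $\eta^2z$. Then $u>\eta^2z/2\ge a$.

**Step 1: the lead is nearly constant on $[a,u]$.** The interval $[z/4,z/2]$ contains at least $z/8$ integers, all in $[a,z)$. One of them, $n$, has $R_n\le8\eta/z$. Let $q\in\mathbb R^M$ be the law of $I_n$. Since $q^\top B=R_n$, the process

$$W_m=q^\top U_m+mR_n$$

is a centered scalar random walk. For $a\le m\le z$,

$$\mathbb E|W_m|=2\,\mathbb EW_m^+\le2(F_m+8\eta)\le3.$$

For i.i.d. centered integrable variables $V_1,\dots,V_k$, symmetrization, Khintchine's inequality, and Cauchy–Schwarz give

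$$\mathbb E\Big|\sum_lV_l\Big|\ge\frac14\,\mathbb E\Big(\sum_lV_l^2\Big)^{1/2}\ge\frac{\sqrt k}4\,\mathbb E|V_1|.$$

Fix $a\le s\le u$ and apply this to $k=\lfloor z/s\rfloor\ge\eta^{-2}$ increments of $W$ of length $s$. We obtain $\mathbb E|W_s|\le12\eta$.

The leader computed from observations $s+1,\dots,s+n$ alone has law $q$ and is independent of $\mathscr F_s$. Evaluating $U_{s+n}$ at that index gives

$$\mathbb E[Y_{s+n}\mid\mathscr F_s]\ge F_n+q^\top U_s\ge1-2\eta-|W_s|,$$

where we used $sR_n\le\eta$. Since $s+n\le z$, (10) yields $\mathbb E(1-Y_s)^+\le15\eta$. Consequently,

$$\mathbb E|Y_s-1|=2\,\mathbb E(1-Y_s)^++F_s-1\le31\eta\qquad(a\le s\le u).\tag{11}$$

The process $Y_m-1-\sum_{a\le l<m}d_l$ is a martingale on $[a,u]$ with terminal $L^1$ norm at most $32\eta$. Apply Doob's inequality to it and Markov's inequality to $\sum_{a\le l<u}|d_l|$, both at level $1/20$. This gives

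$$\mathbb P\Big(\max_{a\le m\le u}|Y_m-1|>\tfrac1{10}\Big)\le660\eta<\tfrac1{100}.\tag{12}$$

**Step 2: a candidate with small drift is often near zero.** Suppose $a\le m\le u$ and $mB_i\le1/10$. Since $U_{m,i}\le Y_m$,

$$U_{m,i}\le-\tfrac12+\tfrac32\mathbf 1\{U_{m,i}\ge-\tfrac12\}+|Y_m-1|.$$

The left side has mean at least $-1/10$. By (11),

$$\mathbb P(U_{m,i}\ge-\tfrac12)\ge\tfrac14.\tag{13}$$

**Step 3: few candidates are lucky twice.** Define the *lifetime* $s_i$ as the largest number $2^k$, $k\in\mathbb Z$, with $2^k\le u$ and $2^kB_i\le1/10$. Let $\mathcal G_s=\{i:s_i=s\}$. Below, $s$ ranges over the lifetimes that are at least $4a$. Put

$$\pi_i(t)=\mathbb P\big(I_t=i,\ Y_t\ge\tfrac9{10}\big),\qquad \gamma_s=\max_{a\le t\le s/4}\ \frac st\sum_{i\in\mathcal G_s}\pi_i(t),$$

and let the integer $t_s$ attain the maximum. We claim that

$$\sum_s\gamma_s\le32\sqrt M.\tag{14}$$

In the window $(s/2,s]$, place $k_s=\lfloor s/(2t_s)\rfloor$ disjoint blocks of $t_s$ observations. Note that $k_s\ge\max\{2,s/(4t_s)\}$. Different windows are disjoint, so all the blocks are independent.

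Give a block in window $s$ the label $i\in\mathcal G_s$ if, on that block alone, the leader is $i$ and the lead is at least $9/10$. Other blocks have no label. A *collision* is an unordered pair of blocks with the same label. The number $H$ of collisions has mean $\lambda=\sum_s\lambda_s$, where, by Cauchy–Schwarz,

$$\lambda_s=\binom{k_s}2\sum_{i\in\mathcal G_s}\pi_i(t_s)^2\ge\frac{\gamma_s^2}{64|\mathcal G_s|}.\tag{15}$$

Collision indicators for disjoint pairs are independent. Distinct pairs sharing one block contribute to $\mathbb EH^2$ the amount

$$\sum_sk_s(k_s-1)(k_s-2)\sum_{i\in\mathcal G_s}\pi_i(t_s)^3\le\sum_s(2\lambda_s)^{3/2}.$$

Hence $\mathbb EH^2\le\lambda^2+\lambda+(2\lambda)^{3/2}$, which is at most $2\lambda^2$ if $\lambda\ge16$.

Call a collision with label $i\in\mathcal G_s$ *effective* if the other $s-2t_s$ observations among the first $s$ sum to at least $-1/2$ in coordinate $i$. These observations are independent of the two blocks, and (13) applies with $m=s-2t_s\in[s/2,s]$. The number $H'\le H$ of effective collisions therefore has mean at least $\lambda/4$. If $\lambda\ge16$, then

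$$\mathbb P(H'>0)\ge\frac{(\mathbb EH')^2}{\mathbb EH^2}\ge\frac1{32}.$$

An effective collision forces $Y_s\ge\frac9{10}+\frac9{10}-\frac12=\frac{13}{10}$ for some $s\in[a,u]$. This contradicts (12), so $\lambda<16$. By (15),

$$\sum_s\gamma_s\le8\sum_s\sqrt{\lambda_s|\mathcal G_s|}\le8\sqrt{\lambda M},$$

which proves (14).

**Step 4: count logarithmic time.** Fix $0<\kappa\le1/4$. By (12), $\sum_i\pi_i(t)\ge0.99$ for $a\le t\le u$. Therefore

$$0.99\log\frac{\kappa u}a\le\sum_{a\le t\le\kappa u}\ \sum_i\frac{\pi_i(t)}t.\tag{16}$$

Consider first the terms with $t\le\kappa s_i$. Here $s_i\ge4t\ge4a$, so their total is at most

$$\sum_s\sum_{t\le\kappa s}\frac{\gamma_s}s\le32\kappa\sqrt M.$$

In each remaining term, $s_i<t/\kappa\le u$. Maximality of $s_i$ gives $2s_iB_i>1/10$, and hence $1/t<20B_i/\kappa$. These terms total at most

$$\frac{20}\kappa\sum_{a\le t\le\kappa u}R_t\le\frac{20\eta}\kappa.$$

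With $\kappa=M^{-1/4}/4$, (16) gives $\log(\kappa u/a)\le9M^{1/4}$. Since $z<2u/\eta^2$, we obtain $\log(z/a)\le CM^{1/4}$.

For the other bound, take $\kappa=1/4$. There are at most $2J+1$ distinct lifetimes. Each contributes to the first group of terms at most

$$\sum_{t\le s}\min\{1/t,\ 32\sqrt M/s\}\le2+\log(32\sqrt M).$$

Now (16) gives $\log(z/a)\le CJ\log M$. □

### A.3 Summing the plateaus

*Proof of the upper bounds in Theorem 2.* If $F_1=0$, then $X\le0$ almost surely and $\Psi=0$. Otherwise $F_m>0$ for every $m$.

Set $a_1=1$, and let $a_{k+1}$ be the smallest integer $n>a_k$ with $\sum_{a_k\le m<n}e_m>\eta F_{a_k}$. It exists because $|F_{m+1}-F_m|\le e_m$ and $F_m\to0$. Lemma 2 applies with $a=a_k$ and $z=a_{k+1}-1$, so

$$\sum_{m=a_k}^{a_{k+1}-1}\frac{F_m}m\le2F_{a_k}\Big(1+\log\frac{a_{k+1}-1}{a_k}\Big)\le C\min\{M^{1/4},J\log M\}\,F_{a_k}.$$

By construction and Lemma 1, $\sum_kF_{a_k}\le3\mathsf R/\eta$. Summing over $k$ completes the proof. Optimality is proved in Appendix C.1. □

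## B BOUNDED LOSSES AND LEARNING

### B.1 Gaussian approximation of expected maxima

We use the following result of Chernozhukov et al. (2026, Theorem 1) and He & Cheng (2026, Theorem 1.1). Let $W$ be a sum of independent centered vectors in $\mathbb R^M$, each bounded by $\beta$ in the maximum norm, and suppose every coordinate of $W$ has variance one. Let $W'$ be centered Gaussian with the same, possibly singular, covariance. Then every product of intervals $A$ satisfies

$$|\mathbb P(W\in A)-\mathbb P(W'\in A)|\le C\beta\log(eM)\,\mathbb E\|W'\|_\infty.\tag{17}$$

We need this direct consequence.

**Lemma 3.** *Let $V$ be a finite sum of independent centered vectors bounded by $\beta$ in the maximum norm, and let $V'$ be centered Gaussian with the same covariance. For every $x\in\mathbb R^M$,*

$$\big|\mathbb E\max_i(x_i+V_i)-\mathbb E\max_i(x_i+V_i')\big|\le C\beta\log M.$$

*Proof.* Denote the two maxima by $Q$ and $Q'$, and fix $\sigma>0$. Add to $V$ the vector $\sigma k^{-1/2}(\epsilon_1+\dots+\epsilon_k)\mathbf 1$, where the $\epsilon_l$ are independent signs and $k\ge\sigma^2/\beta^2$. Divide each coordinate by its standard deviation, which is at least $\sigma$. The summands are now bounded by $\beta/\sigma$, and the corresponding Gaussian has expected maximum norm at most $1+\mathbb E\|V'\|_\infty/\sigma$.

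Apply (17) to the event that each unnormalized coordinate $i$ is at most $-x_i$, and let $k\to\infty$. With $\Phi$ the standard normal distribution function,

$$|\mathbb E\Phi(-Q/\sigma)-\mathbb E\Phi(-Q'/\sigma)|\le\frac{C\beta\log(eM)}\sigma\Big(1+\frac{\mathbb E\|V'\|_\infty}\sigma\Big).$$

Multiply by $\sigma$ and let $\sigma\to\infty$. The quantity $\sigma[\Phi(-y/\sigma)-1/2]$ is bounded in absolute value by $|y|$ and tends to $-y/\sqrt{2\pi}$. Dominated convergence gives the claim. □

### B.2 Near-convexity

*Proof of Theorem 3.* Put $L=\log M$ and $\rho=b/\Delta\ge1$. For $1/2\le\theta\le3/2$, define

$$f_\theta(m)=\frac1m\mathbb E\max_i\big(U_{m,i}+(1-\theta)mB_i\big),\qquad g_\theta(t)=\mathbb E\max_i\big(t^{-1/2}G_i-\theta B_i\big),$$

and set $\Psi_\theta=\sum_mf_\theta(m)$. Then $\Psi_1=\Psi$, and the substitution $t=t'/\theta^2$ gives $\int_0^\infty g_\theta=\Gamma/\theta$.

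Since $|X_i|\le b$, both $X_i+B_i$ and $G_i$ are sub-Gaussian with variance proxy $b^2$. Hence

$$0\le f_\theta(t),\,g_\theta(t)\le\min\Big\{b\sqrt{2L/t},\ \frac{2b\rho M}te^{-t/(8\rho^2)}\Big\},\tag{18}$$

with $t$ an integer in the case of $f_\theta$. The first bound is the sub-Gaussian maximal inequality. For the second, apply $y^+\le e^{\lambda y}/\lambda$, with $\lambda=\Delta/(2b^2)$, to each unnormalized coordinate $i\ne\star$.

Let $T=\lceil8\rho^2\log(M\rho)\rceil$. By (18),

$$\sum_{m>T}f_\theta(m)\le3b,\qquad\sum_{m>T}g_\theta(m)\le3b.\tag{19}$$

Lemma 3 with $V=U_m+mB$ and $x=-\theta mB$ gives $|f_\theta(m)-g_\theta(m)|\le CbL/m$. Use this for $m>L$ and use (18) for $m\le L$. It follows that

$$\sum_{m\le T}|f_\theta(m)-g_\theta(m)|\le CbL\big(1+\log(T/L)\big)\le C\Lambda_b.$$

The function $g_\theta$ is nonincreasing, because the coordinate $\star$ is zero and a positive coordinate requires $G_i>0$. Its sum over positive integers therefore differs from its integral by at most $\int_0^1g_\theta\le2b\sqrt{2L}$. Altogether,

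$$|\Psi_\theta-\Gamma/\theta|\le C\Lambda_b\qquad(1/2\le\theta\le3/2).\tag{20}$$

Taking $\theta=1$ proves the first part of (6).

Evaluating the maximum in $f_\theta(m)$ at $I_m$ and summing gives $\Psi_\theta\ge\Psi_1+(1-\theta)\mathsf R$. Apply this first with $\theta=1-\varepsilon$, which also shows that $\mathsf R$ is finite, and then with $\theta=1+\varepsilon$. For $0<\varepsilon\le1/2$, (20) yields

$$\frac\Gamma{1+\varepsilon}-\frac{C\Lambda_b}\varepsilon\le\mathsf R\le\frac\Gamma{1-\varepsilon}+\frac{C\Lambda_b}\varepsilon.$$

If $\Gamma\ge4\Lambda_b$, take $\varepsilon=\sqrt{\Lambda_b/\Gamma}$ to obtain $|\mathsf R-\Gamma|\le C\sqrt{\Lambda_b\Gamma}$. Otherwise, $\varepsilon=1/2$ shows that both $\mathsf R$ and $\Gamma$ are at most $C\Lambda_b$. In either case the second part of (6) follows.

The two parts of (6) imply

$$\big|\sqrt{\mathsf R}-\sqrt\Psi\big|\le C\sqrt{\Lambda_b}.\tag{21}$$

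Applying (21) to $Z$ and $Z+\zeta$, and using (2), proves (7). □

### B.3 Learning across tasks

*Proof of Theorem 4.* The preceding proof remains valid when $M$ is an upper bound on bank size and $\Delta$ is a lower bound on the positive gaps. For one source task, let $\psi(\vartheta)=\sum_{m\le T}Y_m(\vartheta)/m$. By (19),

$$0\le\mathbb E_\tau\Psi(Z_\tau(\vartheta))-\mathbb E\psi(\vartheta)\le3b.$$

Let $D(\vartheta,\vartheta')$ be the essential supremum of $\|X(\vartheta)-X(\vartheta')\|_\infty$ over tasks and observations. It is induced by a seminorm on the span of $\mathcal T-\mathcal T$, and $\mathcal T$ has diameter at most $2b$. Thus $\mathcal T$ has an $r$-cover of size at most $(1+4b/r)^d$.

Conditional on the task, $X(\vartheta)-X(\vartheta')$ is centered, since both losses are aligned. Also,

$$|Y_m(\vartheta)-Y_m(\vartheta')|\le\|U_m(\vartheta)-U_m(\vartheta')\|_\infty.$$

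By Hoeffding's inequality and a union bound, the right side has sub-Gaussian norm at most $C\sqrt{m\log M}\,D(\vartheta,\vartheta')$. Summing over $m$ bounds the sub-Gaussian norm of $\psi(\vartheta)-\psi(\vartheta')$ by $C\sqrt{T\log M}\,D(\vartheta,\vartheta')$. Centering and averaging over $N$ independent tasks divides this bound by $\sqrt N$, up to a constant.

Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) now shows that, with probability at least $1-\delta$, the objective in (8) minus its expectation oscillates over $\mathcal T$ by at most

$$\omega=Cb\sqrt{\frac{T\log M\,\big(d+\log(2/\delta)\big)}N}.$$

On this event,

$$\mathbb E_\tau\Psi(Z_\tau(\widehat\vartheta))\le\inf_\vartheta\mathbb E_\tau\Psi(Z_\tau(\vartheta))+\omega+3b.$$

By (21), each of $\mathsf R$ and $\Psi$ is at most $1+\varepsilon/3$ times the other, plus $C\Lambda_b/\varepsilon$. Apply this on both sides. Since $(1+\varepsilon/3)^2\le1+\varepsilon$ and $\sqrt{T\log M}\le C(b/\Delta)\log(Mb/\Delta)$, we obtain (9). □

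## C LOWER BOUNDS

### C.1 A relay of decoys

*Proof of Theorem 1(ii) and of optimality in Theorem 2.* Fix an integer $K\ge2$, put $n=K^3$, and let $h\ge4$ be an even integer. For $1\le j\le K$, define

$$\ell_j=2^jh^2,\qquad\beta_j=\frac h{\ell_j},\qquad\sigma_j^2=\frac{h\beta_j}{4\log n},\qquad p_j=\frac1{K^2\ell_j}.$$

The optimal candidate has constant welfare $1/2$. Group $j$ contains:

- $n$ *contenders*, with welfares $1/2-\beta_j+\sigma_j\epsilon_i$ for independent signs $\epsilon_i$;
- $n$ *decoys*, with constant welfare $1/2-\beta_j$.

There are $M=2K^4+1$ candidates. Since $\beta_j\le1/8$ and $\sigma_j\le1/4$, all welfares lie in $[0,1]$. Let $Z$ be the direct loss.

For a decoy $i$ in group $j$, set $\zeta_i=-h(\chi_i-p_j)$, where the $\chi_i$ are Bernoulli($p_j$) variables independent of each other and of $Z$. All other coordinates of $\zeta$ vanish. Call a draw with $\chi_i=1$ a *jump*.

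**Risk without noise.** The expected maximum of $n$ independent standard normal variables is at least $c_0\sqrt{\log n}$, for a universal $c_0>0$. Restrict the maximum in (5) to the contenders of group $j$ and write $x=t/\ell_j$. The integrand is at least

$$\frac ht\Big(\frac{c_0}2\sqrt x-x\Big).$$

For $c_0^2/32\le x\le c_0^2/16$, this is at least $hx/t=h/\ell_j$. These $K$ intervals of $t$ have disjoint interiors, so $\Gamma(Z)\ge c_0^2Kh/32$.

As $h\to\infty$ with $K$ fixed, $\Lambda_1=\log M\,\log(e2^Kh)=o(h)$. Theorem 3 therefore gives, for all large $h$,

$$\min\{\mathsf R(Z),\Psi(Z)\}\ge cKh\ge A\Lambda_1.\tag{22}$$

We also need upper bounds. For a contender in group $j$ and $y\ge0$, Hoeffding's inequality gives

$$\mathbb P(U_{m,i}\ge y)\le\exp\Big(-\frac{(y+m\beta_j)^2}{2m\sigma_j^2}\Big)\le n^{-4y/h-2m/\ell_j}.\tag{23}$$

Decoys are never selected under $Z$. Hence

$$R_m(Z)\le\sum_j\beta_j\min\{1,n^{1-2m/\ell_j}\}\le\sum_j\beta_je^{1-2m/\ell_j}.$$

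Summing over $m$ yields

$$\mathsf R(Z)\le2Kh,\qquad\sum_{m>\ell_K/4}R_m(Z)\le\frac{eh}2\sum_je^{-\ell_K/(2\ell_j)}\le2h.\tag{24}$$

**Risk with noise.** Under $Z+\zeta$, a decoy in group $j$ with $k$ jumps by time $m$ has

$$U_{m,i}=h\big(k-(1+K^{-2})m/\ell_j\big).$$

Group $j$ has no jump by time $m$ with probability at most $e^{-mnp_j}=e^{-Km/\ell_j}$. A leader must have $U_{m,i}\ge0$, so every harmful selection falls into one of four cases.

1. *A decoy with one jump.* In group $K$ this requires $m\le\ell_K$ and costs at most $h$. In group $j<K$ it requires that group $j+1$ has no jump, since any decoy that has jumped there scores higher. The cost for group $j$ is at most $\beta_j\sum_me^{-Km/\ell_{j+1}}\le2h/K$. The total is at most $3h$.

2. *A decoy with $k\ge2$ jumps.* This requires $m\le k\ell_j$. At such a time, a given decoy has $k$ jumps with probability at most $(mp_j)^k/k!\le(e/K^2)^k$. Since $e/K^2\le e/4<1$, each group costs at most
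$$\beta_jn\sum_{k\ge2}k\ell_j(e/K^2)^k\le\frac{Ch}K.$$

3. *A contender with $U_{m,i}\ge h/2$.* By (23), each group costs at most $\beta_jn\sum_mn^{-2-2m/\ell_j}\le h/n$.

4. *A contender with $U_{m,i}<h/2$.* This contender is also selected under $Z$. Times $m\le\ell_1/8$ cost at most $h/8$, and times $m>\ell_K/4$ cost at most $2h$ by (24). At any other time, choose $j$ with $\ell_j/8<m\le\ell_j/4$. A decoy in group $j$ that has jumped would score more than $h/2$, so this group has no jump. That event is independent of the observations of $Z$ and has probability at most $e^{-K/8}$. These times therefore cost at most $e^{-K/8}\mathsf R(Z)\le2Ke^{-K/8}h\le Ch$.

Thus $\mathsf R(Z+\zeta)\le Ch$. Together with (22) and (2), this gives

$$\mathsf R(Z)\ge cK\,\mathsf R(Z+\zeta),\qquad\Psi(Z+\zeta)\ge cK\,\mathsf R(Z+\zeta).$$

**Other bank sizes.** For $M\ge33$, take $K=\lfloor((M-1)/2)^{1/4}\rfloor$ and pad the bank with candidates of welfare zero. They affect neither the leader nor the lead. For $M<33$, take $\zeta=0$, an optimum of welfare $1/2$, and one competitor of welfare $1/2-\Delta+\epsilon/4$, padding in the same way. Then $\Gamma=1/(32\Delta)$. As $\Delta\downarrow0$, Theorem 3 gives $\mathsf R/\Lambda_1\to\infty$ and $\Psi/\mathsf R\to1$. Both claims follow after decreasing $c$. □

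### C.2 The additive term

*Proof of Proposition 1.* For $1\le j\le K$, let group $j$ contain $n$ candidates whose welfares independently equal zero with probability $4^{-j}$ and one otherwise. List the groups in increasing order of $j$, followed by an optimal candidate of constant welfare one. Then $Y_m=0$, so $\Psi(Z)=0$. The learner selects the first candidate that has never received zero welfare.

If $m\le4^j(\log n)/2$, a given member of group $j$ has this property with probability at least $e^{-2m4^{-j}}\ge1/n$. Hence $\mathbb P(B_{I_m}\ge4^{-j})\ge1/2$. Since $B_i\ge\frac34\sum_j4^{-j}\mathbf 1\{B_i\ge4^{-j}\}$,

$$\mathsf R(Z)\ge\frac38\sum_{j=1}^K4^{-j}\Big\lfloor\frac{4^j\log n}2\Big\rfloor\ge\frac3{32}K\log n.$$

Now add $\chi-p$ to the optimal candidate's loss, where $\chi$ is an independent Bernoulli($p$) variable. This candidate is the unique minimizer until the first draw with $\chi=1$. The noisy loss has range at most two, so Hoeffding's inequality gives

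$$R_m(Z+\zeta)\le\min\{mp,\ Me^{-m\Delta^2/8}\}.$$

By dominated convergence, $\mathsf R(Z+\zeta)\to0$ as $p\downarrow0$. □
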